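\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sign}{sign}
\newcommand{\x}{\mathbf{x}}
\newcommand{\W}{\mathbf{W}}

\begin{document}

\title{How Much Energy Does an Additive Neural Network Save? Tight Bounds for a Layer on a Planar Chip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiplication-free neural networks are designed to save energy, and the saving is usually estimated by counting operations. In this paper, we determine it up to constant factors for one dense $n\times n$ layer, with $n$ large. The model is a planar chip which follows a fixed schedule and pays for each bit in proportion to the distance it travels. In this model, our lower bounds hold for every algorithm, every encoding of the weights and every batch size. For exact computation with $p$-bit numbers, $2\le p\le n^{1/4}$, the classical layer and the additive layer based on the ef-operator have the same energy, $\Theta(n^2p\sqrt{p+\log n})$, although the latter contains only $n$ multiplications. Removing these last $n$ multiplications lowers the energy to $\Theta(n^2p\sqrt{\log n})$. For a classical layer with $p$-bit inputs and $q$-bit weights, $p,q\le n^{1/4}$, the energy is $\Theta(n^2\sqrt{pq(p+q+\log n)})$. Finally, for Gaussian weights and inputs, approximating a linear layer with small relative error $\varepsilon$ takes energy $\Theta(n^2\log^{3/2}(1/\varepsilon))$ per input when batching is allowed. Ordinary multiplication attains this bound.
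\end{abstract}

\section{Introduction}

Neural networks now run on phones, drones and sensors, where the battery limits the size of the network. Much of the computation takes place in dense layers, and a multiplier consumes more energy than an adder. This observation has led to many architectures which replace the product of an input and a weight by a cheaper operation.

One of them is the additive neural network of Afrasiyabi et al.~\cite{ann}. Its ef-operator combines two numbers by adding their magnitudes and multiplying their signs. Each neuron keeps one true multiplication, by a scaling coefficient, so a layer with $n$ inputs and $n$ neurons has $n$ multiplications instead of $n^2$. The energy saving is inferred from this count.

However, a count compares two particular ways of computing two functions. A chip may encode its weights in advance, share work between inputs, or use fast matrix multiplication. It also spends energy on carrying the operands to each other. To know whether one layer is inherently cheaper than another, we need matching upper and lower bounds over all implementations.

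In this paper, we prove such bounds for planar chips with a fixed schedule, where energy is the total distance traveled by bits. For exact outputs, large $n$ and word length $2\le p\le n^{1/4}$, the answer has two parts. Removing $n^2-n$ of the multiplications saves at most a constant factor. Removing the remaining $n$ saves a factor of $\Theta(\sqrt{1+p/\log n})$. The reason is geometric. Without the scaling coefficients, digits of different significance interact only through signs and carries, so they can stay in different parts of the chip. One multiplication per neuron mixes the digits, and then $\Omega(np)$ bits must cross a weight array of side $\Omega(n\sqrt p)$.

We also find how the energy of a classical layer depends on the precisions of its inputs and weights, and, for Gaussian data, how it depends on the accuracy. The last result applies to any network fitted to the layer, whatever its operator, width or depth.

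In Section II, we review the related work. In Section III, we define the layers and the energy model. In Section IV, we state and prove the bounds. Section V compares the operators and lists the limits of the results. Section VI concludes the paper.

\section{Related Work}

Akba\c{s} et al.\ proposed a multiplication-free network based on the ef-operator \cite{akbas}. Afrasiyabi et al.\ added the scaling coefficients, proved a universal approximation property, and nearly matched classical networks on MNIST \cite{ann}. Binary-weight and XNOR networks \cite{xnor} and AdderNet \cite{adder} pursue the same goal with other operators. These works do not give lower bounds on energy.

Thompson introduced the area--time analysis of planar circuits \cite{thompson}. Brent and Kung showed that a single multiplication is harder than a single addition in such a model \cite{bk}, and Preparata gave an optimal multiplier \cite{prep}. Savage proved area--time bounds for matrix multiplication \cite{savage}. Bounds for single operations cannot simply be summed over a layer, since an algorithm need not compute the individual products.

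Grover proposed to measure energy in bits times distance \cite{grover}, and we use this measure. Gianinazzi et al.\ studied a version with words of unit size \cite{spatial}. They proved that matrix multiplication takes energy $\Theta(n^3)$, and they also analyzed Strassen's algorithm. The difference between operators lies in the dependence on the word length, which unit-size words do not capture.

\v{S}\'ima et al.\ bounded the transfers between two levels of memory in a fully connected layer \cite{sima}. Chen et al.\ proved communication bounds for mixed precision convolutions \cite{chen}, and the square root of the product of three precisions already appears there. Both works concern reorderings of the standard multiply--accumulate algorithm. To our knowledge, tight bounds in the word length or the accuracy over all algorithms and weight encodings were not known for a dense layer, and no energy lower bound was known for the ef-operator.

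Our proofs use several classical ideas. We cut the plane by a shifted grid as in \cite{grover}, and we cut time into phases as in \cite{hk,abrahamson}. Mansour et al.\ derived such trade-offs from universal hashing \cite{mnt}. Our constructions use systolic arrays \cite{kl} and the algorithms of Toom \cite{toom} and Strassen \cite{strassen}.

\section{An Energy Model for the ef-operator}

Let $\x$ and $\mathbf w$ be vectors in $\mathbb R^n$. The ef-operator of \cite{ann} is
\begin{equation}
\x\diamond\mathbf w=\sum_{i=1}^n\big(\sign(x_i)\,w_i+\sign(w_i)\,x_i\big),
\end{equation}
where $\sign(0)=0$. Applying it to each column of an $n\times n$ matrix $\W$ gives
\begin{equation}\label{eq:split}
\x\diamond\W=\sign(\x)\,\W+\x\,\sign(\W).
\end{equation}
We compare the \emph{classical layer} $f(\x\W+\mathbf b)$, the \emph{additive layer} $f(\mathbf a\odot(\x\diamond\W)+\mathbf b)$, and the \emph{unscaled additive layer}, in which $\mathbf a=\mathbf 1$. Here $\odot$ is the element-wise product, and $f$ is either the identity or ReLU.

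A \emph{$p$-bit number} is an integer of absolute value less than $2^p$, written in two's complement. Thus the 1-bit numbers are $0$ and $\pm1$. Inputs have $p$ bits, weights have $q$ bits, and biases have $p+q$ bits. In the additive layers $q=p$, and the scaling coefficients also have $p$ bits. Logarithms and the entropy $H$ are to base 2.

A \emph{chip} is a finite set of cells at points of $\mathbb Z^2$. Each cell has $\kappa$ read-only bits and $\kappa$ working bits, where $\kappa\ge4$ is a constant. The read-only bits hold an arbitrary encoding of the parameters of the layer, with any amount of redundancy. The working bits start at zero. The \emph{program} is a finite sequence of instructions of four kinds:
\begin{itemize}
\item replace the working bits of a cell by any function of its $2\kappa$ bits;
\item \emph{move} a bit, that is, copy it to an adjacent cell;
\item read a specified input bit into a cell;
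\item write a working bit as a specified output bit.
\end{itemize}
The program does not depend on the parameters or on the inputs. Each input bit is read at most once, and each output bit is written once. They may be read and written anywhere, and the bits of a word need not be kept together. The program processes a batch of $B$ input vectors, and its \emph{energy} is the number of moves divided by $B$. The energy of a layer is the infimum over all chips and batch sizes which give the exact output for all parameters and inputs. Implied constants depend only on $\kappa$.

A synchronous circuit with a fixed layout of area $A$, which reads each input bit once at a fixed place and time and spends $T$ cycles per vector, is simulated by a chip of energy $O(AT)$. Hence our lower bounds also hold for the area--time product.

We will often use the following fact. Consider a Boolean circuit of size $g$, counting its inputs and outputs. If these lie in a region of diameter $\ell$ with $g$ spare cells, then the circuit can be evaluated with $O(g\ell)$ moves, by giving each gate a cell.

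\section{Energy of the Additive Neural Network}

The following two theorems hold for all sufficiently large $n$. Their upper bounds are attained with $B=1$.

\begin{theorem}\label{thm:add}
Let $2\le p=q\le n^{1/4}$. The classical layer and the additive layer both have energy
\begin{equation}
\Theta\big(n^2p\sqrt{p+\log n}\big).
\end{equation}
The unscaled additive layer has energy
\begin{equation}
\Theta\big(n^2p\sqrt{\log n}\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:mixed}
Let $1\le p,q\le n^{1/4}$. The classical layer has energy
\begin{equation}
\Theta\big(n^2\sqrt{pq\,(p+q+\log n)}\big).
\end{equation}
\end{theorem}

The statement on the classical layer in Theorem~\ref{thm:add} is the case $p=q$ of Theorem~\ref{thm:mixed}.

\subsection{Lower Bounds}

We establish three lemmas first. The idea is that a small part of a chip cannot produce many output bits without communication. If they belong to many neurons, it lacks the weights. If they belong to few neurons, it lacks the inputs.

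Suppose that some output bits of a batch are \emph{marked}, and that the marked bits are partitioned in two ways, into \emph{weight classes} and into \emph{input classes}. Each input class is given a nonempty set of input bits, called its \emph{sources}. A set $I$ of input bits \emph{owns} an input class if it contains more than a tenth of its sources. We need three conditions, in which $O$ is a set of marked bits, $\omega,\xi,\rho$ are positive integers, and $\gamma=1/8$.
\begin{itemize}
\item[(C)] A weight class and an input class share at most $\rho$ bits. Every input class has at least $20\xi$ bits.
\item[(W)] Under some distribution of parameters and inputs, $H(O\mid\text{all inputs})\ge\gamma|O|$ for every $O$ with at most $\omega$ bits in each weight class.
\item[(X)] Under some, possibly different, distribution, $H(O\mid I)\ge\gamma|O|$ for every $I$ and every $O$ with at most $\xi$ bits in each input class and no bits in a class owned by $I$.
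\end{itemize}
A program can be repeated on new inputs after clearing the working bits. This multiplies $B$ and changes neither the cells nor the energy.

\begin{lemma}\label{lem:box}
Suppose that, however often the program is repeated, at least $N_0B$ output bits can be marked so that (C), (W) and (X) hold with the same $\omega,\xi,\rho$. If $\omega\xi/\rho$ exceeds a suitable constant, then the energy is
\begin{equation}
\Omega\big(N_0\sqrt{\omega\xi/\rho}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $E$ be the energy and $A$ the number of cells. Put
\[
K=2\kappa+2,\quad \ell=\Big\lfloor\sqrt{\gamma\omega\xi/(K\rho)}\Big\rfloor,\quad s=K\ell^2 .
\]
Divide the plane into squares of side $\ell$. Each move crosses the grid for exactly one of its $\ell$ diagonal shifts. We fix a shift for which at most $EB/\ell$ moves cross it. For each square, cut the program into phases, ending a phase whenever $\ell^2$ more bits have entered. A square together with one of its phases is a \emph{box}. The number of boxes is $m\le EB/\ell^3+A$.

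Let $O$ be the marked bits written in a box, and $I$ the input bits read in it. Then $O$ is a function of $I$, the memory of the square at the start of the phase, and the entering bits. So $H(O\mid I)\le s$ under every distribution.

Call a weight class \emph{heavy} if it has more than $\omega$ bits in $O$. Apply (W) to the bits of $O$ outside the heavy classes, together with $\omega$ bits of $O$ from each heavy class. It follows that at most $s/\gamma$ bits of $O$ lie outside the heavy classes, and that there are at most $s/(\gamma\omega)$ heavy classes.

By (C), the heavy classes contain at most $\rho s/(\gamma\omega)\le\xi$ bits of any one input class. By (X), they contain at most $s/\gamma$ bits of $O$ in the input classes not owned by $I$. Therefore
\[
|O|\le 2s/\gamma+\xi\cdot\#\{\text{input classes owned by }I\}.
\]
Each input bit is read at most once, so a class is owned in fewer than ten boxes. If $N$ bits are marked, there are at most $N/(20\xi)$ input classes. Summing over the boxes gives $N\le 2ms/\gamma+N/2$. Hence $m\ge\gamma N/(4s)$ and
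\[
E\ge \frac{\gamma N_0\ell}{4K}-\frac{A\ell^3}{B}.
\]
Repeating the program makes the last term tend to zero.
\end{proof}

The next lemma is the usual collision argument behind the leftover hash lemma \cite{ill}.

\begin{lemma}\label{lem:coll}
Let $u$ and $u'$ be independent and identically distributed given $S$. Let the \emph{seeds} $v_1,v_2,\dots$ be independent of each other and of $(u,u',S)$. Let $z_j(u,v_j)$ be a string of $k_j$ bits, and let $k=\sum_jk_j\ge1$. Suppose that, outside an event of probability at most $2^{-4k}$, the pair $(u,u')$ satisfies
\begin{equation}\label{eq:coll}
\Pr_{v_j}\big[z_j(u,v_j)=z_j(u',v_j)\big]\le2^{-k_j/2}\quad\text{for all }j.
\end{equation}
Then the strings $z_j(u,v_j)$ have joint entropy at least $k/4$, given $S$ and the seeds.
\end{lemma}

\begin{proof}
By Jensen's inequality, the conditional entropy is at least minus the logarithm of the probability that all strings agree for $u$ and $u'$. This probability is at most $2^{-k/2}+2^{-4k}\le2^{-k/4}$.
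\end{proof}

Below, an \emph{$\alpha$-bit random integer} is uniform in $\{0,\dots,2^\alpha-1\}$.

\begin{lemma}\label{lem:hash}
Let $r$ be even and $1\le\alpha\le r/2$. Let the first $\lceil n/2\rceil$ coordinates of $\mathbf u\in\mathbb Z^n$ be constants plus independent $\alpha$-bit random integers, and let the others be fixed odd integers. Let $S$ consist of at most a tenth of the random bits of $\mathbf u$. Let the seeds $\mathbf v_j$ have independent $\sigma$-bit random coordinates, where either $\sigma=r$, or $\sigma=1$ and $r\le\frac14\log n$.

If $n$ is large, then any $k\le n\alpha/12$ bits taken from positions $r/2,\dots,r-1$ of the numbers $\mathbf u\cdot\mathbf v_j$ have entropy at least $k/4$, given $S$ and the seeds.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:coll}. Put $n'=\lceil n/2\rceil$. There are at most $2^{0.15n'}$ sets of at most $n'/50$ random coordinates. Outside any such set, at least $0.88n'\alpha$ random bits are not in $S$. So $\mathbf u$ and $\mathbf u'$ differ in at least $n/100$ coordinates, except with probability at most $2^{-0.73n'\alpha}\le2^{-n\alpha/3}\le2^{-4k}$. Fix a pair which does so.

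Let $P$ be the law of $(\mathbf u\cdot\mathbf v,\mathbf u'\cdot\mathbf v)$ modulo $2^r$. Its Fourier coefficient at $(\zeta,\zeta')$ is $\prod_i\phi(\zeta u_i+\zeta'u_i')$, where $\phi$ is the Fourier transform of one seed coordinate. For $t\not\equiv0\pmod{2^r}$ we have $\phi(t)=0$ if $\sigma=r$, and
\[
|\phi(t)|\le\cos(\pi2^{-r})\le e^{-1/\sqrt n}\quad\text{if }\sigma=1 .
\]

Suppose that $2^{r/2}\nmid\zeta$. If $\zeta+\zeta'\not\equiv0$, every fixed odd coordinate gives a nonzero argument of $\phi$. If $\zeta+\zeta'\equiv0$, every coordinate with $u_i\ne u_i'$ does, because $0<|u_i-u_i'|<2^{r/2}$. So the coefficient has modulus at most $\theta$, where $\theta=0$ for $\sigma=r$ and $\theta=e^{-\sqrt n/100}$ for $\sigma=1$.

Adding an independent uniform multiple of $2^{r/2}$ to the first component sets these coefficients to zero and preserves the others. Hence it changes $P$ by at most $4^r\theta$ in $\ell_1$ norm. After this change, bits $r/2,\dots,r-1$ of the first component are uniform and independent of the second component. So $k_j\ge1$ chosen bits agree with probability at most $2^{-k_j}+4^r\theta$. This is at most $2^{-k_j/2}$ for large $n$, since in the case $\sigma=1$ both $4^r$ and $2^{k_j}$ are at most $\sqrt n$.
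\end{proof}

All outputs in the next two proofs are nonnegative, so the proofs cover both activation functions.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:mixed}]
Let $m=\min(p,q)$, $M=\max(p,q)$ and $c=p+q+\lceil\log n\rceil$. Let $r$ be the largest even integer not exceeding $\max(m,\frac14\log n)$. Put $\sigma=r$ if $r\le m$, and $\sigma=1$ otherwise. Define
\begin{gather*}
\alpha=\min(p,r/2),\qquad \beta=\min(q,r/2),\\
g=2r+\lceil\log n\rceil=\Theta(r),\\
F_p=\max(1,\lfloor p/g\rfloor),\qquad F_q=\max(1,\lfloor q/g\rfloor).
\end{gather*}
Set $\mathbf b=0$. Build each input vector and each column of $\W$ from \emph{fields},
\[
\x=\sum_{t<F_p}2^{gt}\x^{(t)},\qquad \mathbf w=\sum_{t<F_q}2^{gt}\mathbf w^{(t)},
\]
with nonnegative entries below $2^{\min(p,r)}$ and $2^{\min(q,r)}$, respectively. Since $m<g$, one of $F_p$ and $F_q$ equals 1. Each product $\x^{(t)}\cdot\mathbf w^{(t')}$ is less than $2^g$, so these products occupy disjoint blocks of the output word. Mark positions $r/2,\dots,r-1$ in every block. Then $N_0=nF_pF_qr/2=\Omega(nc)$.

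A weight class consists of the marked bits coming from one field of one column. An input class consists of those coming from one field of one input vector. Its sources are the low $\alpha$ bits of the first $\lceil n/2\rceil$ coordinates of that field. Take $\rho=r/2$, $\xi=\lfloor n\alpha/20\rfloor$ and $\omega=\lfloor n\beta/20\rfloor$. Then (C) holds.

For (X), let the input fields be independent copies of $\mathbf u$ from Lemma~\ref{lem:hash}, with constants 0 and fixed coordinates 1. Let the weight fields be independent seeds. Given $\W$ and $I$, different input classes are independent, so their entropies add. Lemma~\ref{lem:hash} bounds each of them. For (W), exchange the roles of inputs and weights, replace $\alpha$ by $\beta$, and take $S$ empty.

Lemma~\ref{lem:box} now gives energy $\Omega(n^2c\sqrt{\alpha\beta/r})$. One of $\alpha,\beta$ is $\min(m,r/2)=\Omega(m)$, and the other is $\min(M,r/2)=\Omega(Mr/c)$. Hence $c^2\alpha\beta/r=\Omega(pqc)$.
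\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:add}]
\emph{The unscaled layer.} Let $r$ be the largest even integer not exceeding $\frac14\log n$. Put $\alpha=\min(p-1,r/2)$, $g=2r+\lceil\log n\rceil$ and $F=\max(1,\lfloor p/g\rfloor)$. Then $F\alpha=\Omega(p)$.

Let $\mathbf z=\sum_{t<F}2^{gt}\mathbf z^{(t)}$ have independent fields. The first $\lceil n/2\rceil$ coordinates of each field are $2^\alpha$ plus independent $\alpha$-bit random integers. The other coordinates equal 2 in field 0 and equal 1 in the other fields. All entries of $\mathbf z$ are positive $p$-bit numbers. For $\mathbf v\in\{0,1\}^n$, we therefore have
\[
\mathbf z\diamond\mathbf v=\mathbf v\diamond\mathbf z=(\mathbf z^{(0)}+\mathbf 1)\cdot\mathbf v+\sum_{0<t<F}2^{gt}\,\mathbf z^{(t)}\cdot\mathbf v .
\]
These $F$ products occupy disjoint blocks, and each has the form required in Lemma~\ref{lem:hash} with $\sigma=1$.

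Set $\mathbf b=0$ and mark positions $r/2,\dots,r-1$ in every block. A weight class is specified by a neuron and a value of $t$. An input class is specified by an input vector and a value of $t$, and its sources are the positions of the random bits of that field. For (X), let the inputs be independent copies of $\mathbf z$ and let the columns of $\W$ be seeds. For (W), exchange these roles. As in the previous proof, the conditions hold with $\omega=\xi=\lfloor n\alpha/20\rfloor$ and $\rho=r/2$. Since $N_0=nFr/2$, the energy is $\Omega(n^2F\alpha\sqrt r)=\Omega(n^2p\sqrt{\log n})$.

\emph{The scaled layer.} The bound above applies, by setting $\mathbf a=\mathbf1$. It remains to prove the bound $\Omega(n^2p^{3/2})$ for $p>8$. Let $r$ be the largest multiple of 8 below $p$, and mark positions $7r/8,\dots,r-1$ of every output. A weight class is specified by a neuron and a position. An input class is specified by an input vector, and its sources are the low $r$ bits of all coordinates. Take $\rho=1$, $\xi=\lfloor nr/160\rfloor$ and $\omega=\lfloor n/2\rfloor$. Then (C) holds.

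For (W), put $a_j=1$ and $b_j=-1$. Let the weights be $2^r$ plus independent $r$-bit random integers, and let the inputs be independent uniform standard basis vectors. On input $\mathbf e_i$, neuron $j$ outputs $W_{ij}$. Among $k\le n/2$ inputs, at least $k/2$ are distinct in expectation. Different weight classes reveal different bits of $\W$, so (W) holds.

For (X), let the input coordinates be $2^r$ plus independent $r$-bit random integers. Let $a_j$ and $b_j$ be independent $r$-bit random integers, and let $\W$ be the permutation matrix of a uniform cyclic shift $\tau$. Neuron $j$ then outputs
\[
a_j(x_{j+\tau}+1)+b_j ,
\]
which is the hash function of Dietzfelbinger \cite{dietz}. Given the parameters and $I$, different output words depend on independent coordinates, so their entropies add.

Consider a word with $k\le r/8$ bits in $O$. Its class is not owned by $I$. So, with probability at least $1/2$ over $\tau$, at most $r/5$ sources of $u=x_{j+\tau}$ lie in $I$. Fix such a $\tau$ and apply Lemma~\ref{lem:coll} with the seed $(a_j,b_j)$. The event $u\equiv u'\pmod{2^{7r/8}}$ has probability at most $2^{-7r/8+r/5}\le2^{-4k}$. Outside this event, work modulo $2^r$. The difference $a_j(u-u')$ of the two outputs is uniform on a subgroup containing the multiples of $2^{7r/8}$. It is independent of the second output, because $b_j$ is uniform. So the $k$ bits agree with probability $2^{-k}$. Averaging over $\tau$, the word contributes entropy at least $k/8$, and (X) holds.

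With $N_0=nr/8$, Lemma~\ref{lem:box} gives $\Omega(nr\sqrt{n\cdot nr})=\Omega(n^2p^{3/2})$.
\end{proof}

\subsection{Optimal Implementations}

The following bound is known from \cite{prep}. We include a short proof for our model.

\begin{lemma}\label{lem:mult}
Two $m$-bit numbers can be multiplied with $O(m^{3/2})$ moves in a square of side $O(\sqrt m)$.
\end{lemma}

\begin{proof}
Toom's three-way method \cite{toom} reduces the product to five products of length $m/3+O(1)$. The reduction uses additions, shifts and exact divisions by constants, which form a circuit of size $O(m)$. Compute the five products one after another in the same smaller square. The area is $O(m)$, and the number of moves satisfies $T(m)\le5T(m/3+O(1))+O(m^{3/2})$. The claim follows from $5<3^{3/2}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:mixed}]
Let $m$, $M$ and $c$ be as in the lower bound, and put $k=\lceil c/M\rceil$ and $d=\lceil M/m\rceil$. Assume first that inputs and weights are nonnegative. Cut the longer operands into $d$ digits of $m$ bits.

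A \emph{tile} is a square of side $\Theta(\sqrt{km})$. In one \emph{step}, it forms $k$ products of $m$-bit numbers, evaluates a circuit of size $O(km)$, and exchanges $O(km)$ bits with its neighbors. Such a circuit is large enough to sum the products by an adder tree. By Lemma~\ref{lem:mult}, a step takes $O((km)^{3/2})$ moves.

Use an array of sites with one row for each neuron and one column for each group of $k$ inputs. Inputs travel along the columns, and $c$-bit partial sums travel along the rows. Each site adds its $k$ products to the partial sum in $2d$ steps. Step $t<d$ multiplies digit $t$ of the longer operands by the shorter operands. It adds these products, digit $t$ of the incoming sum and the current carry. The low $m$ bits go to the next site, and the remaining $O(m+\log k)$ bits form the new carry. The last $d$ steps propagate the carry through the rest of the sum, $km$ bits at a time. They suffice because $dkm\ge c$.

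If $p>q$, a site is a single tile. It stores its $k$ weights and receives the input digits one step after another. If $p\le q$, a site is a stack of $d$ tiles along the column, and tile $t$ stores digit $t$ of the $k$ weights. The first $d$ steps run up the stack, and the last $d$ steps run down it. In both cases, only neighboring tiles communicate. The number of moves is
\[
O\big((n^2/k)\,d\,(km)^{3/2}\big)=O\big(n^2\sqrt{pqc}\big).
\]

For signed operands, split $\x$ and $\W$ into positive and negative parts, and run the array four times. Give each row and each column a margin of $O(c^2)$ cells. There, a circuit of size $O(c^2)$ splits the inputs, or combines the results and applies the bias and the activation. Each margin uses $O(c^4)=O(n)$ moves, which does not change the bound.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:add}]
Compute the two products in Eq.~\ref{eq:split} in the array above, with $\sign(\W)$ stored beside $\W$. The margins are large enough to compute $\sign(\x)$ and to multiply by $\mathbf a$. This gives energy $O(n^2p\sqrt{p+\log n})$. It also settles the unscaled layer when $p\le\lambda$, where $\lambda=\lceil\log n\rceil$.

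For $p>\lambda$, cut $\x$, $\W$ and $\mathbf b$ into $\lambda$-bit digits, the top digit being signed. Then
\[
\x\diamond\W+\mathbf b=\sum_t2^{\lambda t}\big(\sign(\x)\W^{(t)}+\x^{(t)}\sign(\W)+\mathbf b^{(t)}\big).
\]
Give each of the $O(p/\lambda)$ digit positions a square of side $O(n\sqrt\lambda)$, and place the squares in a row. Square $t$ stores $\W^{(t)}$, $\mathbf b^{(t)}$ and a copy of $\sign(\W)$. It reads digit $t$ of every input and writes digit $t$ of every output. It computes its term by the array for $\lambda$-bit numbers, with $O(n^2\lambda^{3/2})$ moves.

The remaining work takes a constant number of sweeps along the row. They find and distribute $\sign(\x)$, propagate the carries, and distribute the signs of the results for ReLU. In each square, a sweep evaluates a circuit of size $O(n\lambda)$, which again takes $O(n^2\lambda^{3/2})$ moves. The total is $O(n^2p\sqrt\lambda)$.
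\end{proof}

\subsection{Energy at Equal Accuracy}

An additive network is meant to take the place of a classical one, so we also compare implementations at equal accuracy. Let $\W$ and the input vectors have independent standard Gaussian entries. A chip may read finitely many binary digits $\lfloor2^{-t}x_i\rfloor\bmod2$ of its inputs, and it writes fixed-point numbers $\hat{\mathbf y}$. It has \emph{relative error} $\varepsilon$ if, for each vector of the batch,
\begin{equation}
\mathbb E\|\hat{\mathbf y}-\x\W\|^2\le\varepsilon^2\,\mathbb E\|\x\W\|^2=\varepsilon^2n^2 .
\end{equation}
The encoding of $\W$ is arbitrary. In particular, it may consist of the parameters of an additive network trained to imitate $\W$.

\begin{theorem}\label{thm:acc}
There is a constant $\varepsilon_0>0$ such that, for large $n$ and $0<\varepsilon\le\varepsilon_0$, the least energy of a chip with relative error $\varepsilon$ is
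\begin{equation}
\Theta\big(n^2\log^{3/2}(1/\varepsilon)\big).
\end{equation}
The lower bound holds for every batch size. The upper bound is attained with $B=\Theta(n)$.
\end{theorem}

Put $h=\lfloor\frac18\log(1/\varepsilon)\rfloor$, and let $D$ be the power of two in $(2^{-h-1}\sqrt n,\,2^{-h}\sqrt n]$. The \emph{window} of a real number consists of its $h$ digits of weights $D/2,\dots,D/2^h$. The sources of a vector are the first $h$ fractional digits of its coordinates. We use the fact that a Gaussian with standard deviation at least $D$ has density at most $1.01/D$ modulo $D$. By Poisson summation, this follows from $1+2\sum_{j\ge1}e^{-2\pi^2j^2}<1.01$. One more lemma is needed.

\begin{lemma}\label{lem:gauss}
Let $\mathbf u$ and the seeds $\mathbf v_j$ be independent standard Gaussian vectors. Let $S$ be a set of digits of $\mathbf u$ containing at most a tenth of its sources. If $n$ and $h$ are large, then any $k\le nh/8$ digits from the windows of the numbers $\mathbf u\cdot\mathbf v_j$ have entropy at least $k/4$, given $S$ and the seeds.
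\end{lemma}

\begin{proof}
Add to $S$ the integer parts and all digits which are not sources. This can only lower the entropy. Given $S$, the copy $\mathbf u'$ has at least $2^{0.9nh}$ possible values, all with the same integer parts as $\mathbf u$. Their Gaussian densities differ by a factor of at most $L=\prod_ie^{|u_i|+1}$. So each value has conditional probability at most $L2^{-0.9nh}$. Moreover, $\mathbb EL\le C^n$ for an absolute constant $C$.

Each value has the form $\mathbf u+2^{-h}\mathbf z$ with $\mathbf z\in\mathbb Z^n$ and $\|\mathbf z\|\le2^h\sqrt n$. If it is within $D$ of the line $\mathbb R\mathbf u$, then $\mathbf z$ is within $\sqrt n$ of that line. Such points $\mathbf z$ are covered by $2^{h+2}$ balls of radius $2\sqrt n$. By comparing volumes, and enlarging $C$ if needed, each ball contains at most $C^n$ lattice points. Hence
\[
\Pr[\operatorname{dist}(\mathbf u',\mathbb R\mathbf u)<D]\le C^{2n}2^{h+2-0.9nh}\le2^{-nh/2},
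\]
which is at most $2^{-4k}$. Outside this event, $\mathbf u'\cdot\mathbf v_j$ is Gaussian with standard deviation at least $D$, given $\mathbf u\cdot\mathbf v_j$. So $k_j\ge1$ window digits agree with probability at most $1.01\cdot2^{-k_j}\le2^{-k_j/2}$. Lemma~\ref{lem:coll} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
\emph{Lower bound.} We may assume that the output format contains the window, since padding needs no moves. For each input vector, at least $n/2$ outputs have mean squared error at most $2\varepsilon^2n$. Mark their windows. Let the weight classes correspond to neurons and the input classes to input vectors. Then (C) holds with $\rho=h$ and $\omega=\xi=\lfloor nh/40\rfloor$.

Consider first the digits of the exact outputs $y_j$. Given $\W$ and $I$, the input classes are independent. Given the inputs, the weight classes are independent. So Lemma~\ref{lem:gauss} gives (X) and (W) with $1/4$ in place of $\gamma$.

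A marked digit of $\hat y_j$ can differ from that of $y_j$ in only two cases. The first is $|\hat y_j-y_j|>\sqrt{\varepsilon n}$, which has probability at most $2\varepsilon$. The second is that $y_j$ lies within $\sqrt{\varepsilon n}$ of a multiple of $D/2^h$. Conditioning on $\x$, its probability is at most
\[
\Pr[\|\x\|<D]+5\sqrt\varepsilon\,4^h=O(4^{-h}),
\]
where we use $\mathbb E\|\x\|^{-2}=1/(n-2)$. If $\varepsilon_0$ is small, the indicator that a given digit is wrong has entropy at most $1/8$. So the written digits satisfy (W) and (X) with $\gamma=1/8$. With $N_0=nh/2$, Lemma~\ref{lem:box} gives $\Omega(n^2h^{3/2})$.

\emph{Upper bound.} Pad with zeros so that $n$ is a power of four, and take $B=n$. Now let $h=\lceil\log(1/\varepsilon)\rceil+C$ for a large constant $C$. Read the digits of weights $2^{-h},\dots,2^h$ of each input as a two's complement number, and add $2^{-h-1}$. Quantize the weights in the same way, leaving the padding at zero. The resulting entries are independent, symmetric and bounded by $2^h$, and each has root mean square (RMS) error $O(2^{-h})$. The errors in the $n$ terms of an output are independent and have mean zero, so the output has RMS error $O(2^{-h}\sqrt n)$.

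Multiply the two quantized matrices by Strassen's recursion \cite{strassen}. At depth $t$ there are $7^t$ subproblems of order $n/2^t$. Each operand is a signed sum of at most $2^t$ distinct blocks of one of the two matrices. Its entries are therefore independent, symmetric and bounded by $2^{h+t}$, and we store them exactly in $O(h+t)$ bits. An entry $z$ of the exact product is a sum of at most $n$ independent symmetric terms bounded by $4^{h+t}$. Hence $(\mathbb Ez^4)^{1/2}\le2n\,16^{h+t}$.

Before a subproblem at depth $t$ returns its result, clip the entries to $[-R_t,R_t]$ and round them to multiples of $\delta_t$, where
\[
R_t=2^{7(h+t)}\sqrt n,\qquad\delta_t=2^{-h}8^{-t}\sqrt n .
\]
The returned entries have $O(h+t)$ bits. Clipping is 1-Lipschitz, and it changes $z$ by at most $z^2/R_t$, whose RMS value is $O(\delta_t)$. Each entry is a signed sum of at most four entries returned from depth $t+1$. So the largest RMS error $e_t$ at depth $t$ satisfies $e_t\le4e_{t+1}+O(\delta_t)$, with $e_t=O(\delta_t)$ at the leaves. This gives $e_0=O(2^{-h}\sqrt n)$, and the relative error is at most $\varepsilon$ if $C$ is large.

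Solve the seven children of a subproblem one after another in the same smaller square. A subproblem at depth $t$ then fits in a square of side $\ell_t=O(n2^{-t}\sqrt{h+t})$. Its own work takes $O(\ell_t^3)$ moves, using Lemma~\ref{lem:mult} at the leaves. The whole batch takes
\[
O\Big(n^3\sum_{t\ge0}(7/8)^t(h+t)^{3/2}\Big)=O(n^3h^{3/2})
\]
moves. Dividing by $B$ completes the proof.
\end{proof}

\section{Comparison of the Operators}

\begin{table}[h]
\centering
\caption{Energy per weight, up to constant factors, for exact outputs and $2\le p\le n^{1/4}$.}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Layer & Multiplications & Energy$/n^2$\\ \hline\hline
Classical & $n^2$ & $p\sqrt{p+\log n}$\\ \hline
Additive & $n$ & $p\sqrt{p+\log n}$\\ \hline
Unscaled additive & 0 & $p\sqrt{\log n}$\\ \hline
Ternary weights or inputs & 0 & $\sqrt{p(p+\log n)}$\\ \hline
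Ternary weights and inputs & 0 & $\sqrt{\log n}$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} collects the consequences of Theorems~\ref{thm:add} and~\ref{thm:mixed}. When $p=O(\log n)$, its first three rows agree, so even a layer without any multiplication saves at most a constant factor. The fourth row describes the two terms of Eq.~\ref{eq:split}. Each term alone is cheaper than the additive layer by a factor of $\Theta(\sqrt p)$. The two terms favor different layouts, and the saving is lost when they must feed the same scaled neurons.

Our model charges for every scheduled bit, while some circuits spend little on idle wires. The lower bound of Theorem~\ref{thm:acc} survives this change, up to a logarithmic factor. Its proof uses one distribution for both (W) and (X). In Lemma~\ref{lem:box}, we may therefore weight each move by the entropy of its bit, and end a phase when the entering weight reaches $\ell^2$. The bound $H(O\mid I)\le s$ still holds, so the total weight per input is $\Omega(n^2\log^{3/2}(1/\varepsilon))$. If there are $T$ moves per input and on average $E_1$ of them carry a one, this weight is at most $E_1\log(eT/E_1)$ by concavity. Thus, for $T$ polynomial in $n$, a chip which pays only for ones still needs expected energy $\Omega(n^2\log^{3/2}(1/\varepsilon)/\log n)$.

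The results have limits. They do not determine constant factors, which matter in hardware and may well favor the ef-operator. The logarithmic factors in Table~\ref{tab} are proved only when every scheduled bit is charged. The bounds concern one square layer on a programmable planar chip, and we do not show that they add up over the layers of a deep network. We also do not know whether the upper bound of Theorem~\ref{thm:acc} holds for $B=1$ at constant $\varepsilon$.

\section{Conclusion}

In this study, we determined the energy of classical and additive dense layers, up to constant factors, on planar chips with a fixed schedule. For exact computation with word length $2\le p\le n^{1/4}$, the ef-operator gives more than a constant saving exactly when the scaling coefficients are removed and $p$ grows faster than $\log n$. For Gaussian linear layers at equal accuracy, with batching allowed, no operator improves on ordinary multiplication by more than a constant factor. Extending the bounds to deep networks and to three-dimensional chips is left for future work.

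\end{document}
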